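\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Law}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Autoregressive processes observed on a subset of the sphere]{Minimax estimation for functional autoregressive processes observed on a subset of the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how accurately the decay exponent $\alpha$ of a spherical autoregression of order 1 can be estimated from $N$ consecutive observations on a compact set $E$, when the noise spectrum is unknown. The rate $N^{-1/2}$ is attainable if and only if pairs of points of $E$ realize every distance in $[0,\pi]$. Otherwise, the minimax rate is $N^{-1/2}(\log N)^{\alpha-1}$ on any region, $N^{-1/2}(\log N)^{\alpha-1/2}$ on any geodesic arc, and $N^{-1/2+(\kappa+o(1))/\log\log N}$ on any finite network of stations. The constant $\kappa$ is explicit, and a single station achieves it.
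\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we find the optimal rates for estimating the spectral decay of a functional autoregressive process on the unit sphere $\Stwo$, when only a part of the sphere is observed.

The $\mathrm{SPHAR}(1)$ model of Caponera and Marinucci \cite{CM} is the stationary solution of
\begin{equation}\label{eq:model}
T(x,t)=\Phi T(\cdot,t-1)(x)+Z(x,t),\qquad (x,t)\in\Stwo\times\mathbb Z .
\end{equation}
Here the $Z(\cdot,t)$ are independent copies of an isotropic Gaussian field, and $\Phi$ multiplies the spherical harmonics of degree $\ell$ by a number $\phi_\ell$. Caponera and Durastanti \cite{CD} studied the family
\begin{equation}\label{eq:power}
\phi_\ell=G\ell^{-\alpha},\qquad 0<|G|<1,\quad \alpha>1,\quad \ell\ge1,
\end{equation}
and showed that a nonlinear least squares estimator of $\alpha$ is asymptotically normal at the rate $N^{-1/2}$, where $N$ is the length of the record.

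Their estimator does not use the form of the noise spectrum. It does require the harmonic coefficients of $T$, which are integrals over the whole sphere. So do the estimators in \cite{CM,CDV} and the minimax theory in \cite{DV}. In \cite{CFSP} each field is sampled at finitely many points, but these are drawn at random from the whole sphere. Many records, however, come from one continent, one transect or a few fixed stations. Since $\Phi$ is nonlocal, the observed process is then no longer an autoregression, and it mixes infinitely many multipoles of unknown variance.

We observe $T(x,t)$ for $x$ in a compact set $E$ and $t=0,\dots,N$, and we treat the noise spectrum as a nuisance parameter. Let $D(E)\subset[0,\pi]$ be the set of geodesic distances between points of $E$. Theorems \ref{th:root}, \ref{th:region} and \ref{th:finite} give the following minimax rates for $\alpha$.
\begin{center}
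\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Observation set & Minimax rate\\
\hline
$D(E)=[0,\pi]$ & $N^{-1/2}$\\
$E$ has an interior point, $D(E)\neq[0,\pi]$ & $N^{-1/2}(\log N)^{\alpha-1}$\\
$E$ is a geodesic arc of length in $(0,\pi)$ & $N^{-1/2}(\log N)^{\alpha-1/2}$\\
$E$ is finite & $N^{-1/2+(\kappa+o(1))/\log\log N}$, \ $\kappa=\frac{\log(2^\alpha/|G|)}{2\alpha}$\\
\hline
\end{tabular}
\end{center}
The first line is the only case in which $N^{-1/2}$ can be attained. Thus one meridian gives the same rate as the whole sphere, and a better rate than any cap smaller than a hemisphere. One station gives the rate $N^{-1/2+o(1)}$, and no finite network improves on its constant $\kappa$. The logarithms have a common cause, described in Theorem \ref{th:absorb}. Once an interval of distances is missing, however short, a local change of the first $\eta\log N$ eigenvalues of $\Phi$ can be imitated by a tiny change of the noise spectrum.

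To our knowledge, no optimal rate for the dynamics of \eqref{eq:model} was known for a fixed proper subset of the sphere. The closest work is by Marceca, Romero and Speckbacher \cite{MRS}, who find minimax rates for a high-degree spectral coefficient of a static field observed once on a domain. Their rates also depend on whether all distances are realized, and we share with them the device of altering a covariance function at the unobserved distances. Partially observed vector autoregressions of finite dimension are treated in \cite{DC}, and local measurements of stochastic partial differential equations in \cite{AR}.

Our main tool, Lemma \ref{lemma:UC}, is a quantitative uniqueness result for infinite sums $\sum_k\Phi^k\psi_k$ in which all the $\psi_k$ vanish on a common band. It is a relative of the entanglement principle of Feizmohammadi, Krupchyk and Uhlmann \cite{FKU}, whose proof also uses a theorem of Carlson type. That principle is qualitative and concerns finite sums, but it needs the sum to vanish only on an open set; neither result contains the other. The use of the branching of a fractional multiplier for quantitative unique continuation appears in \cite{GR}. Our estimator for regions and arcs follows the needlet approach \cite{NPW,BKMP,DLM}, with an Ehrenpreis cutoff \cite[Section 1.4]{Ho} as its window. Our estimator for one station matches moments and is analyzed by annihilating polynomials, as in Prony's method; see \cite{AK} for deterministic dynamics and \cite{WY} for finite mixtures.

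Section \ref{sec:prel} fixes the model and recalls some facts on Legendre polynomials and Gaussian vectors. Section \ref{sec:main} states the theorems and derives them from a few lemmas, which are proved in Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prel}

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that does not depend on $N$ or on the running indices, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on $E$. In upper bounds for the risk they are uniform over the model. We denote by $d(x,y)$ the geodesic distance and by $\TV$ the total variation distance.

The following properties of the Legendre polynomials can be found in \cite[Sections 4.8, 4.9 and Theorem 7.3.3]{Sz}. For $0<s<\pi$, we have the formulas of Dirichlet--Mehler and Stieltjes,
\begin{align}
P_\ell(\cos s)&=\frac{\sqrt2}{\pi}\int_0^s\frac{\cos((\ell+\frac12)\vartheta)}{\sqrt{\cos\vartheta-\cos s}}\diff\vartheta
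=\frac{\sqrt2}{\pi}\int_s^\pi\frac{\sin((\ell+\frac12)\vartheta)}{\sqrt{\cos s-\cos\vartheta}}\diff\vartheta,\label{eq:mehler}\\
P_\ell(\cos s)&=\frac2\pi\Im\Big\{e^{i(\ell+1)s}\int_0^1u^\ell(1-u)^{-1/2}(1-ue^{2is})^{-1/2}\diff u\Big\}.\label{eq:stieltjes}
\end{align}
Moreover, with $\varpi_j=4^{-j}\binom{2j}{j}\asymp(1+j)^{-1/2}$,
\begin{gather}
P_\ell(\cos s)=\sum_{j=0}^\ell\varpi_j\varpi_{\ell-j}\,e^{i(\ell-2j)s},\label{eq:trig}\\
P_\ell(\cos s)\ge1-\ell^2s^2/2,\qquad |P_\ell(\cos s)|\le\min\{1,(\ell\sin s)^{-1/2}\}.\label{eq:bern}
\end{gather}
For a function $\psi$ on $[0,\pi]$ we put
\[
\widetilde\psi(\ell)=\frac12\int_0^\pi\psi(s)P_\ell(\cos s)\sin s\diff s,\qquad
\|\psi\|^2=\frac12\int_0^\pi\psi(s)^2\sin s\diff s=\sum_{\ell\ge0}(2\ell+1)\widetilde\psi(\ell)^2 .
\]

Let $\{Y_{\ell,m}\}$ be the real spherical harmonics. As in \cite{CD}, the field is $T(x,t)=\sum_{\ell\ge1}\sum_{|m|\le\ell}a_{\ell,m}(t)Y_{\ell,m}(x)$. The $a_{\ell,m}(\cdot)$ are independent, centered, stationary Gaussian sequences, with autocovariance $C_\ell\phi_\ell^{k}$ at lag $k\ge0$. Here $C_\ell=C_{\ell;Z}/(1-\phi_\ell^2)$, and $\{C_{\ell;Z}\}$ is the angular power spectrum of $Z$. By the addition formula, $\Ex[T(x,t)T(y,t-k)]=\Gamma_k(d(x,y))$, where
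\begin{equation}\label{eq:cov}
\Gamma_k(s)=\sum_{\ell\ge1}w_\ell\,\phi_\ell^k\,P_\ell(\cos s),\qquad w_\ell=\frac{2\ell+1}{4\pi}C_\ell .
\end{equation}

\begin{condition}\label{cond}
Fix $0<g_1<g_2<1$, $1<a_1<a_2$, $0<H_1<H_2$ and $\gamma>2$. The eigenvalues are given by \eqref{eq:power}, with
\[
\theta=(G,\alpha)\in\Theta=\{g_1\le|G|\le g_2\}\times[a_1,a_2].
\]
The noise spectrum belongs to the set $\mathcal C$ of all sequences such that $H_1\ell^{-\gamma}\le C_{\ell;Z}\le H_2\ell^{-\gamma}$.
\end{condition}

Under this condition $w_\ell\asymp\ell^{1-\gamma}$, and we work with the continuous version of $T(\cdot,t)$. We set $\bar g=(1+g_2)/2$. The set $E\subset\Stwo$ is always compact and nonempty, and $\Law_{\phi,C}$ is the law of $\{T(x,t):x\in E,\ 0\le t\le N\}$ for given sequences $\phi=(\phi_\ell)$ and $C=(C_\ell)$.

\begin{definition}
A sequence of positive functions $r_N(\theta)$ is \emph{attainable} on $E$ if there are estimators $\widehat\alpha_N$ such that
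\[
\limsup_{N\to\infty}\ \sup_{\Theta\times\mathcal C}\ \Ex|\widehat\alpha_N-\alpha|/r_N(\theta)<\infty .
\]
It is a \emph{lower bound} on $E$ if, for every nonempty open set $\Theta_0\subset\Theta$,
\[
\liminf_{N\to\infty}\ \inf_{\widehat\alpha_N}\ \sup_{\Theta_0\times\mathcal C}\ \Ex|\widehat\alpha_N-\alpha|/r_N(\theta)>0 .
\]
It is the \emph{minimax rate} if it has both properties.
\end{definition}

For $|u|\le\bar g$, the spectrum of the matrix $(u^{|t-t'|})_{0\le t,t'\le N}$ lies in $[\lambda^{-1},\lambda]$, where $\lambda=(1+\bar g)/(1-\bar g)$. We need two consequences.

The first concerns quadratic statistics. Given a finite signed measure $\mu$ on $\Stwo\times\Stwo$, of total variation $|\mu|$, let
\[
B(f,f')=\iint f(x)f'(y)\diff\mu(x,y),\qquad \widehat B_k=\frac1{N-k+1}\sum_{t=k}^NB\big(T(\cdot,t),T(\cdot,t-k)\big).
\]
If $T'$ is an independent copy of $T$ and $0\le k\le N/2$, then
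\begin{equation}\label{eq:var}
\Ex\widehat B_k=\iint\Gamma_k(d(x,y))\diff\mu,\qquad
\operatorname{Var}\widehat B_k\lesssim\frac1N\,\Ex\big[B\big(T(\cdot,0),T'(\cdot,0)\big)^2\big]\lesssim\frac{|\mu|^2}{N}.
\end{equation}
Indeed, $\widehat B_k$ is a quadratic form in the variables $a_{\ell,m}(t)/\sqrt{C_\ell}$, whose covariance operator has norm at most $\lambda$. Its variance is therefore at most $2\lambda^2$ times the sum of its squared coefficients, and this sum is $\Ex[B(T(\cdot,0),T'(\cdot,0))^2]/(N-k+1)$.

The second concerns distances between laws. Let $S_i\ge cI$ and $R_i$ be countably many symmetric matrices, with $\sum_i\|R_i\|_{HS}^2\le c^2/4$. Then each $S_i+R_i$ is positive definite, and the Gaussian Kullback--Leibler formula with Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\TV\Big(\bigotimes_i\mathcal N(0,S_i),\bigotimes_i\mathcal N(0,S_i+R_i)\Big)^2\le c^{-2}\sum_i\|R_i\|^2_{HS}.
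\end{equation}
A Toeplitz matrix $(e_{|t-t'|})_{0\le t,t'\le N}$ has squared Hilbert--Schmidt norm at most $2(N+1)\sum_ke_k^2$. Also, $\sum_k(u^k-v^k)^2\lesssim(u-v)^2$ for $|u|,|v|\le\bar g$. Hence, for eigenvalues bounded by $\bar g$,
\begin{equation}\label{eq:tvsphere}
\TV(\Law_{\phi,C},\Law_{\phi',C})^2\lesssim N\sum_\ell(2\ell+1)(\phi_\ell-\phi'_\ell)^2 .
\end{equation}

\begin{remark}\label{rem:twopoint}
All our lower bounds use Le Cam's two-point inequality: if the laws of two models are within distance $1/2$, every estimator has risk at least $|\alpha'-\alpha|/4$ under one of them. We start from an interior point $\theta$ of $\Theta$ lying in $\Theta_0$, and from
\begin{equation}\label{eq:base}
C_\ell=\tfrac12(H_1+H_2)\,\ell^{-\gamma}/(1-\phi_\ell^2).
\end{equation}
If $\theta'\to\theta$ and $\sup_\ell|h_\ell|\to0$, then the model with parameter $\theta'$ and variances $C(1+h)=(C_\ell(1+h_\ell))_\ell$ eventually satisfies Condition \ref{cond}.
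\end{remark}

\section{Minimax rates under partial observation}\label{sec:main}

In this section we first characterize the sets on which the parametric rate is attainable. We then treat regions and arcs, and finally finite networks. Condition \ref{cond} is in force throughout.

\subsection{The parametric rate}

\begin{theorem}\label{th:root}
If $D(E)=[0,\pi]$, the minimax rate on $E$ is $N^{-1/2}$. If $D(E)\ne[0,\pi]$, then $N^{-1/2}(\log N)^{\alpha-1}$ is a lower bound on $E$.
\end{theorem}

We call $\alpha$ \emph{Diophantine} if $\inf_{j\ge1}j^2\operatorname{dist}(j\alpha,\mathbb Z)>0$. Almost every real number is Diophantine. The second part of Theorem \ref{th:root} rests on the following result, in which $\phi'$ need not be a power law.

\begin{theorem}\label{th:absorb}
Suppose that $D(E)\ne[0,\pi]$. Let $\theta\in\Theta$ have a Diophantine $\alpha$, and let $\phi$ and $C$ be given by \eqref{eq:power} and \eqref{eq:base}. For every $p>0$ there is $\eta\in(0,1)$ with the following property. Let $\phi'$, depending on $N$, satisfy
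\[
|\phi'_\ell-\phi_\ell|\le N^{-1/2}(\log N)^p\quad\text{for }\ell\le\eta\log N,\qquad \phi'_\ell=\phi_\ell\quad\text{for }\ell>\eta\log N .
\]
Then there are finitely supported sequences $h$, depending on $N$, such that $\sup_\ell|h_\ell|\le N^{-1/8}$ and
\[
\TV\big(\Law_{\phi',C},\Law_{\phi,C(1+h)}\big)\to0\qquad\text{as }N\to\infty .
\]
\end{theorem}

We deduce Theorem \ref{th:absorb} by duality from the next lemma.

\begin{lemma}\label{lemma:UC}
Let $I=[s_1,s_2]$ with $0<s_1<s_2<\pi$, let $\theta\in\Theta$ have a Diophantine $\alpha$, and let $q>0$. There are $\eta_0\in(0,1/2)$ and $A_0$ such that the following holds for $A\ge A_0$. Suppose that $\psi_0,\psi_1,\dots$ vanish almost everywhere on $I$ and satisfy $\|\psi_k\|\le1$, and put
\[
F_\ell(u)=\sum_{k\ge0}\widetilde\psi_k(\ell)\,u^k,\qquad u\in\mathbb C,\ |u|<1 .
\]
If $|F_\ell(\phi_\ell)|\le e^{-A}$ for all $\ell\ge1$, then $|F_\ell(u)|\le A^{-q}$ for $1\le\ell\le\eta_0A$ and $|u|\le\bar g\ell^{-\alpha}$.
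\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:absorb}]
Since $D(E)$ is compact, there is a nondegenerate closed interval $I\subset(0,\pi)$ disjoint from it. Put $A=\frac14\log N$ and $q=p+\gamma+\alpha+3$. Take $\eta=\eta_0/4$, with $\eta_0$ from Lemma \ref{lemma:UC}. Let $m_0=\lceil2\gamma\rceil$ and $\chi_\ell=P_\ell(\cos(1/A))^{m_0}$. By \eqref{eq:bern},
\begin{equation}\label{eq:chi}
\chi_\ell\ge2^{-m_0}\quad\text{for }\ell\le A,\qquad |\chi_\ell|/C_\ell\lesssim A^\gamma\quad\text{for all }\ell\ge1 .
\end{equation}
Let $\mathcal V$ be the space of continuous functions $v$ on $[0,\pi]$ that are supported in $I$ and have $\widetilde v(0)=0$. Multiplying Legendre coefficients by $\chi_\ell$ amounts to averaging a zonal function $m_0$ times over circles of radius $1/A$, which enlarges its support by at most $m_0/A$. Therefore, for large $N$,
\begin{equation}\label{eq:invisible}
\sum_{\ell\ge1}(2\ell+1)\chi_\ell\,\widetilde v(\ell)P_\ell(\cos s)=0,\qquad s\in D(E),\ v\in\mathcal V .
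\end{equation}
The series converges absolutely and uniformly by \eqref{eq:chi}.

Consider the Hilbert space of real arrays $y=(y_{\ell k})_{\ell\ge1,k\ge0}$ with squared norm $\sum_{\ell,k}(2\ell+1)y_{\ell k}^2$. Let $\mathcal K$ be the convex set of all arrays
\[
h_\ell\phi_\ell^k+\chi_\ell\,\widetilde v_k(\ell)/C_\ell ,
\]
where $|h_\ell|\le N^{-1/8}$, $v_k\in\mathcal V$, and only finitely many $h_\ell$ and $v_k$ are nonzero. Let $\Delta$ be the distance from $\mathcal K$ to the array $e_{\ell k}=(\phi'_\ell)^k-\phi_\ell^k$. We claim that $\Delta=o(N^{-1/2})$.

Suppose that $\Delta>0$. Projecting $e$ onto the closure of $\mathcal K$, we find a unit vector $y$ such that
\begin{equation}\label{eq:sep}
\langle e,y\rangle\ge\Delta+\langle x,y\rangle\qquad\text{for all }x\in\mathcal K .
\end{equation}
Write $y_\ell(u)=\sum_ky_{\ell k}u^k$. Taking all $v_k=0$ and optimizing over $h$ gives
\[
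N^{-1/8}\sum_\ell(2\ell+1)|y_\ell(\phi_\ell)|\le\|e\|\lesssim N^{-1/2}(\log N)^{p+1}.
\]
Hence, for large $N$, we have $|y_\ell(\phi_\ell)|\le N^{-1/4}=e^{-A}$ for all $\ell$.

Next, since $\mathcal V$ is a linear space, \eqref{eq:sep} forces each function
\[
\psi_k^0(s)=\sum_{\ell\ge1}(2\ell+1)\,y_{\ell k}\,\chi_\ell C_\ell^{-1}P_\ell(\cos s)
\]
to be orthogonal to $\mathcal V$. So $\psi^0_k$ equals a constant $b_k$ almost everywhere on $I$, and $|b_k|\lesssim\|\psi_k^0\|\lesssim A^\gamma$ by \eqref{eq:chi}. For a large enough constant $c$, the functions $\psi_k=(\psi_k^0-b_k)/(cA^\gamma)$ thus satisfy the assumptions of Lemma \ref{lemma:UC}, with
\[
F_\ell(u)=\frac{\chi_\ell}{cA^\gamma C_\ell}\,y_\ell(u),\qquad\ell\ge1 .
\]
The lemma and \eqref{eq:chi} give $|y_\ell(u)|\lesssim A^{\gamma-q}$ for $\ell\le\eta\log N$ and $|u|\le\bar g\ell^{-\alpha}$. By Cauchy's estimate, the derivative of $y_\ell$ is $O(A^{\gamma+\alpha-q})$ between $\phi_\ell$ and $\phi_\ell'$. Taking $x=0$ in \eqref{eq:sep}, we obtain the claim:
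\[
\Delta\le\sum_{\ell\le\eta\log N}(2\ell+1)\big(y_\ell(\phi'_\ell)-y_\ell(\phi_\ell)\big)\lesssim N^{-1/2}A^{2+p+\gamma+\alpha-q}=N^{-1/2}A^{-1}.
\]

Now choose $h$ and $(v_k)$ whose array is within $o(N^{-1/2})$ of $e$. By \eqref{eq:tv}, the numbers
\[
C_\ell(1+h_\ell)\phi_\ell^k+\chi_\ell\,\widetilde v_k(\ell),\qquad0\le k\le N,
\]
form a valid autocovariance for each $\ell$. Let the vectors $(a_{\ell,m}(t))_{0\le t\le N}$ be independent and Gaussian with these autocovariances. By \eqref{eq:tv} again, their joint law is within $o(1)$ of their law under the model $(\phi',C)$. By \eqref{eq:invisible}, the field that they define has exactly the law $\Law_{\phi,C(1+h)}$ on $E$. Restriction to $E$ does not increase the total variation distance, so the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:root}]
Let $D(E)=[0,\pi]$. By compactness, there is a Borel map $s\mapsto(x_s,y_s)\in E\times E$ with $d(x_s,y_s)=s$. Let $\mu$ be the image of $\frac{2\ell+1}2P_\ell(\cos s)\sin s\diff s$ under this map. By \eqref{eq:var}, $\widehat B_k$ is an unbiased estimator of $w_\ell\phi_\ell^k$ with variance $O(1/N)$. The four numbers $|w_\ell\phi_\ell^k|$, for $\ell\in\{1,2\}$ and $k\in\{0,1\}$, lie in a fixed compact subinterval of $(0,\infty)$, and $\alpha=\log_2(\phi_1/\phi_2)$ is a Lipschitz function of them. Projecting the absolute values of the estimates onto that interval and substituting them, we attain $N^{-1/2}$. The matching lower bound follows from \eqref{eq:tvsphere}, with $\theta'=(G,\alpha+cN^{-1/2})$ and $c$ small.

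Let now $D(E)\ne[0,\pi]$. Take $\theta$ and $C$ as in Remark \ref{rem:twopoint}, with $\alpha$ Diophantine. Apply Theorem \ref{th:absorb} with $p=\alpha$ and put $n=\lfloor\eta\log N\rfloor$. For $0<\delta\le N^{-1/2}n^{\alpha-1/2}$, let
\[
\theta'=(Gn^\delta,\alpha+\delta),\qquad\text{so that}\qquad\phi'_\ell=\phi_\ell\,(n/\ell)^\delta .
\]
Let $\phi''_\ell=\phi'_\ell$ for $\ell\le n$, and $\phi''_\ell=\phi_\ell$ for $\ell>n$. Since $|\phi''_\ell-\phi_\ell|\le2\delta\log n$ for large $N$, Theorem \ref{th:absorb} applies to $\phi''$. It yields $h$ such that
\begin{equation}\label{eq:hybrid}
\TV\big(\Law_{\phi',C},\Law_{\phi,C(1+h)}\big)\le\TV\big(\Law_{\phi',C},\Law_{\phi'',C}\big)+o(1).
\end{equation}
Moreover, $|\phi'_\ell-\phi''_\ell|\le d_\ell:=\delta\ell^{-\alpha}\max\{\log(\ell/n),0\}$. By \eqref{eq:tvsphere}, the square of the last distance in \eqref{eq:hybrid} is $O(N\delta^2n^{2-2\alpha})$. We take $\delta=cN^{-1/2}n^{\alpha-1}$ with $c$ small. Since $(\log N)^\delta\to1$, Remark \ref{rem:twopoint} gives the result.
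\end{proof}

\begin{remark}
Theorem \ref{th:absorb} also bears on the nonparametric model of \cite{CM}, where the $\phi_\ell$ are free. By perturbing one eigenvalue, we see that if $D(E)\ne[0,\pi]$, no fixed $\phi_\ell$ can be estimated uniformly at the rate $N^{-1/2}(\log N)^p$, whatever the value of $p$. This remains true when the noise spectrum is known in advance up to a relative error of order $N^{-1/8}$.
\end{remark}

\subsection{Regions and arcs}

\begin{theorem}\label{th:region}
Suppose that $D(E)\ne[0,\pi]$.
\begin{enumerate}
\item[(i)] If $E$ has an interior point, the minimax rate is $N^{-1/2}(\log N)^{\alpha-1}$.
\item[(ii)] If $E$ is a geodesic arc of positive length, the minimax rate is $N^{-1/2}(\log N)^{\alpha-1/2}$.
\item[(iii)] If $E$ contains a connected set with more than one point, $N^{-1/2}(\log N)^{\alpha+\gamma}$ is attainable.
\end{enumerate}
\end{theorem}

We do not claim that the exponent in (iii) is sharp. Together with Theorem \ref{th:root}, it places the loss between two powers of $\log N$ for every such set.

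The estimator uses only multipoles of order $\log N$. Fix $\tau\in(0,\pi/4)$ such that $E$ contains a cap of radius $2\tau$ in case (i), $E$ contains an arc of length $4\tau$ in case (ii), and $D(E)\supset[0,\tau]$ in case (iii). Put
\[
\nu=\lceil\log N\rceil,\qquad n=\nu\,\lceil20/\sin(\tau/2)\rceil .
\]
Fix a smooth function $b_0$ supported in $[2,5]$, with $0\le b_0\le1$ and $b_0=1$ on $[5/2,9/2]$. Let $b$ be the convolution of $b_0$ with $\nu$ copies of the uniform density on $[-\frac1{2\nu},\frac1{2\nu}]$. Then $b$ is supported in $[3/2,11/2]$, it equals $1$ on $[3,4]$, and
\begin{equation}\label{eq:window}
\|b^{(j)}\|_\infty\le\min\big\{(2\nu)^j,\ \|b_0^{(j)}\|_\infty\big\},\qquad0\le j\le\nu .
\end{equation}
Let $\mathcal F$ be the family of functions $x^{-a}$ and $x^{-a}\log x$, with $-1\le a\le a_2$, and define
\[
S_k(f)=n^{\gamma-2}\sum_\ell w_\ell\,\phi_\ell^k\,b(\ell/n)^2f(\ell/n),\qquad k=0,1 .
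\]

\begin{lemma}\label{lemma:stat}
There are statistics $\widehat S_k(f)$, computed from the data on $E$ and linear in the finitely many values $f(\ell/n)$, $n\le\ell\le6n$, such that
\[
\Ex\big(\widehat S_k(f)-S_k(f)\big)^2\lesssim v_N^2,\qquad f\in\mathcal F,\ k=0,1 .
\]
Here $\sqrt N\,v_N$ equals $n^{-1}$, $n^{-1/2}$ and $n^{\gamma}$ in the cases (i), (ii) and (iii), respectively.
\end{lemma}

These statistics are given explicitly in Section \ref{sec:aux}. We let $\widehat\alpha_N$ minimize $|\widehat R(a)|$ over $[a_1,a_2]$, where
\[
\widehat R(a)=\widehat S_1(1)\,\widehat S_0(x^{1-a})-\widehat S_1(x)\,\widehat S_0(x^{-a}).
\]
The factor $n^{\gamma-2}$ does not affect the minimizer, so $\gamma$ need not be known.

\begin{proof}[Proof of Theorem \ref{th:region}]
Define $R(a)$ as $\widehat R(a)$, with $S_k$ in place of $\widehat S_k$. Since $S_1(f)=Gn^{-\alpha}S_0(x^{-\alpha}f)$,
\[
R(a)=Gn^{-\alpha}S_0(x^{-\alpha})S_0(x^{-a})\big(\bar x(a)-\bar x(\alpha)\big),\qquad \bar x(a)=\frac{S_0(x^{1-a})}{S_0(x^{-a})}.
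\]
We have $S_0(x^{-a})\asymp1$. The number $\bar x(a)$ is the mean of $x=\ell/n$ under probabilities proportional to $w_\ell b(x)^2x^{-a}$, and its derivative in $a$ is $-\operatorname{Cov}(x,\log x)$. This covariance is bounded below by a positive constant, because $\log x$ is increasing and both $[3,13/4]$ and $[15/4,4]$ have probability bounded away from zero. Hence $|R(a)|\gtrsim n^{-\alpha}|a-\alpha|$. As $R(\alpha)=0$, it follows that
\[
|\widehat\alpha_N-\alpha|\lesssim n^\alpha|R(\widehat\alpha_N)|\le2n^\alpha\sup_a|\widehat R(a)-R(a)| .
\]
Apply the inequality $\sup f^2\lesssim\int(f^2+f'^2)$ on $[-1,a_2]$ to the map $a\mapsto\widehat S_k(x^{-a})-S_k(x^{-a})$. By Lemma \ref{lemma:stat}, its supremum norm has second moment $O(v_N^2)$. The $S_k(x^{-a})$ are bounded and $v_N\to0$, so $\Ex\sup_a|\widehat R-R|\lesssim v_N$. Thus $\Ex|\widehat\alpha_N-\alpha|\lesssim n^\alpha v_N$, which gives the three upper bounds.

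The lower bound in (i) is contained in Theorem \ref{th:root}. For (ii), rotate $E$ into the equator and return to \eqref{eq:hybrid}, with the notation used there. The real Fourier coefficient of index $m\in\mathbb Z$ of $T(\cdot,t)$ along the equator is a linear combination of the $a_{\ell,m}(t)$ with $\ell\ge|m|$. These time series are independent for different $m$. The autocorrelation of each one is a convex combination of the sequences $(\phi_\ell^k)_k$, $\ell\ge|m|$, with weights that depend only on $C$. By \eqref{eq:tv} and Jensen's inequality,
\[
\TV\big(\Law_{\phi',C},\Law_{\phi'',C}\big)^2\lesssim N\sum_{m\in\mathbb Z}\ \sup_{\ell\ge\max\{|m|,1\}}d_\ell^2\lesssim N\delta^2n^{1-2\alpha},
\]
where we used $d_\ell\lesssim\delta n^{-\alpha}\min\{1,n/\ell\}$. It remains to take $\delta=cN^{-1/2}n^{\alpha-1/2}$ with $c$ small.
\end{proof}

\subsection{Finite networks}

For $\epsilon\in\mathbb R$, define
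\[
\Lambda_N=\frac{\log N}{\log\log N},\qquad\kappa(\theta)=\frac{\log(1/|\phi_2|)}{2\alpha},\qquad r_{N,\epsilon}(\theta)=N^{-1/2}\exp\{(\kappa(\theta)+\epsilon)\Lambda_N\}.
\]

\begin{theorem}\label{th:finite}
Let $E$ be finite. For every $\epsilon>0$, the rate $r_{N,-\epsilon}$ is a lower bound on $E$, and the rate $r_{N,\epsilon}$ is attainable. The latter is attained by an estimator that does not depend on $\epsilon$ and uses only one point of $E$.
\end{theorem}

The upper bound comes from a stability estimate for the autocovariances at one station. The lower bound comes from the fact that a band of $O(K)$ multipoles can reproduce any small change of the covariances on $E$ at the first $K$ lags.

\begin{lemma}\label{lemma:moment}
For every $\epsilon>0$ there are $K_0$ and $c$ such that any two models satisfying Condition \ref{cond} obey, for all $K\ge K_0$,
\[
|\alpha'-\alpha|\le c\,e^{\epsilon K}|\phi_2|^{-K}\big(\varepsilon_K+(K!)^{-\alpha}\big),\qquad\varepsilon_K=\max_{0\le k\le K+1}|\Gamma'_k(0)-\Gamma_k(0)| .
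\]
Primes refer to the second model.
\end{lemma}

\begin{lemma}\label{lemma:interp}
Let $s_1,\dots,s_L\in[0,\pi]$ be distinct, and let $\alpha>0$. There are a positive integer $c_0$ and a constant $c_1$ such that the following holds for all large $K$, with $M=c_0K$. For any real numbers $z_{ik}$, the system
\[
\sum_{\ell=2M}^{4M}x_\ell\,(M/\ell)^{\alpha k}P_\ell(\cos s_i)=z_{ik},\qquad1\le i\le L,\quad0\le k<K,
\]
has a real solution with $\sum_\ell|x_\ell|\le c_1^K\max_{i,k}|z_{ik}|$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Fix $x\in E$, and let $\widehat\Gamma_k$ be the statistic $\widehat B_k$ for the unit mass at $(x,x)$. The set $\Theta\times\mathcal C$ is compact in the product topology, and each $\Gamma_k(0)$ is continuous on it. Let $\widehat\alpha_N$ be the exponent of a measurable minimizer of $\max_{k\le\log N}|\widehat\Gamma_k-\Gamma_k(0)|$ over this set.

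Let $K$ be the least integer with $(K!)^\alpha\ge\sqrt N$. Then $K\sim\Lambda_N/(2\alpha)$ uniformly in $\alpha$, and $K+1\le\log N$ for large $N$. Apply Lemma \ref{lemma:moment} to the true model and the fitted one. By \eqref{eq:var}, $\Ex\,\varepsilon_K\lesssim N^{-1/2}\log N$. Therefore
\[
\Ex|\widehat\alpha_N-\alpha|\lesssim e^{\epsilon K}|\phi_2|^{-K}N^{-1/2}\log N\lesssim r_{N,\epsilon}(\theta).
\]

For the lower bound, take $\theta$ and $C$ as in Remark \ref{rem:twopoint}, and write $D(E)=\{s_1,\dots,s_L\}$. Fix $\epsilon'\in(0,1)$ with $\epsilon'\kappa(\theta)<\epsilon$, and set
\[
K=\Big\lfloor\frac{(1-\epsilon')\Lambda_N}{2\alpha}\Big\rfloor,\qquad\delta=\frac{1}{\sqrt N\,K^2|\phi_2|^K},\qquad\theta'=(G,\alpha+\delta).
\]
Let $\Gamma_k$ and $\Gamma_k'$ be the covariances \eqref{eq:cov} for $\theta$ and $\theta'$, with the same weights $w_\ell$. We have $|(\phi'_\ell)^k-\phi_\ell^k|\le\delta k|\phi_\ell|^k\log\ell$, which vanishes at $\ell=1$. Hence
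\[
|\Gamma'_k(s)-\Gamma_k(s)|\lesssim\delta k|\phi_2|^k .
\]
Use Lemma \ref{lemma:interp} with $2K$ in place of $K$, so that $M=2c_0K$, and note that $\phi_\ell^k=(GM^{-\alpha})^k(M/\ell)^{\alpha k}$. We obtain numbers $x_\ell$, for $2M\le\ell\le4M$, such that $\sum_\ell|x_\ell|\le e^{O(K)}K^{\alpha K}\delta$ and
\begin{equation}\label{eq:match}
\sum_\ell x_\ell\,\phi_\ell^k\,P_\ell(\cos s_i)=
\begin{cases}\Gamma'_k(s_i)-\Gamma_k(s_i),&0\le k<K,\\0,&K\le k<2K.\end{cases}
\end{equation}
For $k\ge2K$ and large $N$, the left side of \eqref{eq:match} is bounded in absolute value by
\[
e^{O(K)}K^{\alpha(K-k)}\delta\le e^{O(K)}K^{-\alpha k/2}\delta\le\delta|\phi_2|^k .
\]
Since $K^{\alpha K}\le N^{(1-\epsilon')/2}$, we also have $\max_\ell|x_\ell|/w_\ell\le N^{-\epsilon'/2+o(1)}$. So the model with parameter $\theta$ and weights $w_\ell+x_\ell$ eventually satisfies Condition \ref{cond}.

Compare it with the model with parameter $\theta'$ and weights $w_\ell$. Their covariances on $E$ agree at lags $k<K$, and differ by $O(\delta k|\phi_2|^k)$ at lags $k\ge K$. Under the second model, the covariance matrix of the data dominates $\lambda^{-1}I\otimes(\Gamma_0(d(x,y)))_{x,y\in E}$. The last factor is a fixed positive definite matrix, because a finitely supported measure that annihilates all harmonics of degree $\ell\ge1$ is zero. By \eqref{eq:tv}, the distance between the two laws is $O(\sqrt N\delta K|\phi_2|^K)=O(1/K)$. Finally,
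\[
\delta=N^{-1/2}\exp\{((1-\epsilon')\kappa(\theta)+o(1))\Lambda_N\},
\]
and Remark \ref{rem:twopoint} completes the proof.
\end{proof}

\section{Proofs of the auxiliary results}\label{sec:aux}

We now prove the four lemmas of Section \ref{sec:main}.

\begin{proof}[Proof of Lemma \ref{lemma:UC}]
We continue the function $\ell\mapsto F_\ell(G\ell^{-\alpha})$ analytically around the origin. Each turn rotates $G\ell^{-\alpha}$ and leaves the coefficients of $F_\ell$ unchanged, so it produces a new point at which $F_\ell$ is small. All constants below are independent of $A$ and of the $\psi_k$.

The first integral in \eqref{eq:mehler} defines an entire function $z\mapsto P_z(\cos s)$. Comparison with $z=0$ shows that $|P_z(\cos s)|\le e^{s|\Im z|}/\cos(s/2)$. Put $\sigma_1=s_1$, $\sigma_2=\pi-s_2$, and
\[
f_{1,k}(z)=\frac12\int_0^{s_1}\psi_k(s)P_z(\cos s)\sin s\diff s,\qquad
f_{2,k}(z)=\frac12\int_{s_2}^\pi\psi_k(s)P_z(\cos(\pi-s))\sin s\diff s .
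\]
These functions are entire, $|f_{\iota,k}(z)|\lesssim e^{\sigma_\iota|\Im z|}$ for $\iota=1,2$, and $\widetilde\psi_k(\ell)=f_{1,k}(\ell)+(-1)^\ell f_{2,k}(\ell)$. Choose $\xi_0>0$ with $|G|e^{\alpha\xi_0}<1$. The functions
\[
U_\iota(\zeta)=\sum_{k\ge0}f_{\iota,k}(e^\zeta)\,(Ge^{-\alpha\zeta})^k,\qquad\iota=1,2,
\]
are holomorphic in a neighborhood of $\{\Re\zeta\ge-\xi_0\}$. On this half-plane, for a constant $c_*$,
\begin{equation}\label{eq:growth}
|U_\iota(\zeta)|\le c_*\exp\big(\sigma_\iota|\Im e^\zeta|\big).
\end{equation}
For integers $\ell\ge1$ and $j$, we have
\begin{equation}\label{eq:sheets}
F_\ell\big(\phi_\ell e^{-2\pi i\alpha j}\big)=U_1(\log\ell+2\pi ij)+(-1)^\ell U_2(\log\ell+2\pi ij).
\end{equation}

\emph{Step 1: from the integers to a quadrant.} Let $\omega_0=(\pi+\sigma_2-\sigma_1)/2$ and $\sigma=(\pi+\sigma_1+\sigma_2)/2$. Both lie in $(0,\pi)$, since $\sigma_1+\sigma_2<\pi$. For $z=x+iy$ with $x\ge1$, and the principal logarithm, define
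\[
V_\pm(z)=e^{\mp i\omega_0z}\big(U_1(\log z)+e^{\pm i\pi z}U_2(\log z)\big).
\]
By \eqref{eq:growth}, $|V_\pm(z)|\lesssim e^{\sigma|y|}$. By \eqref{eq:sheets} and the assumption, $|V_\pm(\ell)|\le e^{-A}$. Let $\beta=(\pi-\sigma)/\pi\in(0,1/2)$ and $W(z)=(A/z)^{\beta z}$. Then
\[
|W(z)|=(A/|z|)^{\beta x}e^{\beta y\arg z},\qquad0\le\beta y\arg z\le(\pi-\sigma)|y|/2 .
\]
At distance at least $1/2$ from the integers, the function $\Xi=V_\pm W/\sin(\pi z)$ therefore satisfies
\[
|\Xi(z)|\lesssim(A/|z|)^{\beta x}e^{-(\pi-\sigma)|y|/2}.
\]
Apply Cauchy's formula to $\Xi$ on $\{x>3/2,\ |z|<j+1/2\}$ and let the integer $j$ tend to infinity. The integral over the circular arc tends to zero. For $x\ge2$ and $y\ge1$, the vertical line and the poles $\ell\ge2$ give
\[
|\Xi(z)|\lesssim A^{3\beta/2}+e^{-A}\sum_{\ell\ge2}(A/\ell)^{\beta\ell}\lesssim A,
\]
where we used $(A/\ell)^\ell\le e^{A-\ell}$. The two equations defining $e^{\pm i\omega_0z}V_\pm$ form a linear system for $U_1,U_2$ with determinant $-2i\sin(\pi z)$. Solving it, we get
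\begin{equation}\label{eq:quadrant}
|U_\iota(\log z)|\lesssim A\,e^{\pi|z|}(|z|/A)^{\beta x},\qquad x\ge2,\ y\ge1 .
\end{equation}

\emph{Step 2: a fixed number of turns.} Fix an integer $J>8q$. Let $r=\eta_0A$, with $\eta_0<1/2$ to be chosen. For either value of $\iota$, put $v=\log|U_\iota/c_*|$, and write $\zeta=\xi+i\upsilon$. The function $v$ is subharmonic, and $v\le\pi e^\xi|\sin\upsilon|$ by \eqref{eq:growth}.

On the rectangle $|\xi-\log r|<1$, $|\upsilon|<4\pi J+1$, we have $v\le9r$. On the disc $|\zeta-\log r-i\pi/4|\le1/4$, the point $z=e^\zeta$ has $x,y\ge r/3$ and $|z|\le2r$. There, for large $A$, \eqref{eq:quadrant} gives
\[
v\le9r-\tfrac13\beta r\log\tfrac1{2\eta_0}.
\]
On the segment $\xi=\log r$, $|\upsilon|\le4\pi J$, the harmonic measure of the disc in the rectangle is bounded below by a positive number that depends only on $J$. By the two-constants theorem, we can thus fix $\eta_0$ so small that $v\le-r$ on this segment for all large $A$.

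Now consider the rectangle $-\xi_0\le\xi\le\log r$, $|\upsilon|\le4\pi J$. The segment is its right side, and $v\le\pi$ on the other three sides. By the maximum principle,
\[
v\le\pi-r\,\frac{\sinh\big((\xi+\xi_0)/(8J)\big)}{\sinh\big((\log r+\xi_0)/(8J)\big)}\cos\frac{\upsilon}{8J}.
\]
The denominator is $O(r^{1/8})$. Hence, for large $A$,
\begin{equation}\label{eq:few}
v\le\pi-A^{3/4}(\xi+\xi_0),\qquad-\xi_0\le\xi\le\log r,\quad|\upsilon|\le2\pi J .
\end{equation}

\emph{Step 3: many turns at low multipoles.} Let $\xi_1=\frac14\log A$, which is at least $\pi$ for large $A$. On the half-strip $0\le\xi+\xi_0\le\xi_1$, $\upsilon\ge0$, we have $v\le\pi A^{1/4}$, and \eqref{eq:few} holds on its base. The maximum principle for subharmonic functions that are bounded above gives
\begin{equation}\label{eq:many}
v\le\pi A^{1/4}-A^{3/4}e^{-\pi\upsilon/\xi_1}\sin\frac{\pi(\xi+\xi_0)}{\xi_1}.
\end{equation}
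If $0\le\xi\le\frac18\log A$ and $0\le\upsilon\le2\pi(\log A)^{3/2}$, the right side is $-A^{3/4-o(1)}$.

Set $J_\ell=\lfloor(\log A)^{3/2}\rfloor$ for $1\le\ell\le A^{1/8}$, and $J_\ell=J$ for $A^{1/8}<\ell\le r$. By \eqref{eq:sheets}, \eqref{eq:few} and \eqref{eq:many}, for large $A$,
\[
|F_\ell(u_j)|\le e^{-\sqrt A},\qquad u_j=\phi_\ell e^{-2\pi i\alpha j},\quad0\le j<J_\ell .
\]

\emph{Step 4: interpolation.} As $\alpha$ is Diophantine, any two of the $u_j$ are at distance at least $c\ell^{-\alpha}J_\ell^{-2}\ge A^{-\alpha-1}$. So the Lagrange polynomial $\Pi$ that interpolates $F_\ell$ at these points satisfies, on the unit disc,
\[
|\Pi|\le J_\ell\,e^{-\sqrt A}(2A^{\alpha+1})^{J_\ell}\le e^{-\sqrt A/2}.
\]
Let $\rho=(1+\bar g)/2$. Since $|\widetilde\psi_k(\ell)|\le1$, the function $F_\ell-\Pi$ is bounded by a constant on $|u|\le\rho$, and it vanishes at the $u_j$. Dividing it by the corresponding Blaschke product of that disc, we find for $|u|\le\bar g\ell^{-\alpha}$ that
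\[
|F_\ell(u)-\Pi(u)|\lesssim\Big(\frac{2t_\ell}{1+t_\ell^2}\Big)^{J_\ell},\qquad t_\ell=\frac{\bar g\ell^{-\alpha}}{\rho}\le\frac{\bar g}\rho<1 .
\]
The right side is at most $\exp(-c(\log A)^{3/2})$ if $\ell\le A^{1/8}$, and at most $2^JA^{-J/8}$ otherwise. Both bounds are $o(A^{-q})$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:stat}]
For $g=bf$ or $g=b^2f$, with $f\in\mathcal F$, define the kernel
\[
\Psi_g(s)=\sum_\ell\frac{2\ell+1}{4\pi}\,g(\ell/n)P_\ell(\cos s).
\]
We first show that
\begin{equation}\label{eq:kernel}
|\Psi_g(s)|\lesssim n^2N^{-2}\quad\text{for }\tau\le s\le\pi,\qquad|\Psi_g(s)|\lesssim\min\{n^2,s^{-2}\}\quad\text{for }0<s\le\pi .
\end{equation}
Let $g_*(x)=(2x+1/n)g(x)$. By Cauchy's estimate, the $j$-th derivative of $(2x+1/n)f(x)$ is $O(j!)$ on the support of $b$. Leibniz's rule and \eqref{eq:window} then give $\|g_*^{(\nu)}\|_\infty\lesssim(5\nu)^\nu$ and $\|g_*''\|_\infty\lesssim1$. Summing by parts $j\le\nu$ times,
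\[
\Big|\sum_\ell(2\ell+1)g(\ell/n)e^{i\ell\vartheta}\Big|\lesssim n^2\,\|g_*^{(j)}\|_\infty\big(2n\sin(\vartheta/2)\big)^{-j}.
\]
For $j=\nu$ and $\vartheta\ge\tau$ this is $O(n^28^{-\nu})=O(n^2N^{-2})$, and for $j=2$ it is $O(\vartheta^{-2})$. We insert these bounds in the second integral of \eqref{eq:mehler}. The case $\ell=0$ of that formula shows that $\int_s^\pi(\cos s-\cos\vartheta)^{-1/2}\diff\vartheta\lesssim1$ for $s\ge\tau$, which gives the first part of \eqref{eq:kernel}. For $s<\tau$ we have $\cos s-\cos\vartheta\gtrsim\vartheta^2-s^2$, and hence $|\Psi_g(s)|\lesssim s^{-2}$. The bound $n^2$ follows from $|P_\ell|\le1$.

In each case we take $\widehat S_k(f)=n^{\gamma-2}\widehat B_k$ for a suitable measure $\mu$ on $E\times E$. By \eqref{eq:var}, a change of $\mu$ of total variation $O(n^4N^{-2})$ changes $\widehat S_k(f)$ by $o(v_N)$ in mean square.

\emph{Case (i).} Let $O$ be the cap of radius $\tau$ concentric with the given cap of radius $2\tau$. Put
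\[
T^g(x)=\int_E\Psi_g(d(x,y))T(y)\diff y,\qquad B(T,T')=\frac1{|O|}\int_OT^b(x)\,(T')^{bf}(x)\diff x .
\]
By \eqref{eq:kernel}, we may analyze $B$ with $E$ replaced by $\Stwo$. Then $T^g$ has harmonic coefficients $g(\ell/n)a_{\ell,m}$, so $n^{\gamma-2}\widehat B_k$ has mean $S_k(f)$. The covariance kernel $\mathcal R_g$ of $T^g$ satisfies
\[
\iint_{\Stwo\times\Stwo}\mathcal R_g^2=\sum_\ell(2\ell+1)C_\ell^2\,g(\ell/n)^4\lesssim n^{2-2\gamma}.
\]
For independent copies $T,T'$, the Cauchy--Schwarz inequality gives
\[
\Ex[B(T,T')^2]=|O|^{-2}\iint_{O\times O}\mathcal R_b\mathcal R_{bf}\lesssim n^{2-2\gamma}.
\]
By \eqref{eq:var}, the variance of $n^{\gamma-2}\widehat B_k$ is $O(n^{-2}N^{-1})$.

\emph{Case (ii).} We may assume that $E$ contains the points of the equator with longitude $|\varphi|\le2\tau$. Let $\varrho$ be a smooth probability density supported in $[-\tau,\tau]$. Put $q(s)=\pi\Psi_{b^2f}(|s|)|\sin s|$ and
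\[
B(T,T')=\int_{-\tau}^\tau\int_{-\tau}^{\tau}\varrho(\varphi)\,q(s)\,T(\varphi)\,T'(\varphi+s)\diff s\diff\varphi .
\]
By \eqref{eq:kernel}, we may analyze $B$ with $s$ ranging over $[-\pi,\pi]$. Then
\[
\Ex\widehat B_k=2\pi\int_0^\pi\Psi_{b^2f}(s)\Gamma_k(s)\sin s\diff s=n^{2-\gamma}S_k(f).
\]
Let $q_m$, $\varrho_m$ and $\lambda_m$ be the Fourier coefficients of $q$, $\varrho$ and $\Gamma_0(|\cdot|)$ on $[-\pi,\pi]$. Since $\cos ms$ is a polynomial of degree $|m|$ in $\cos s$, orthogonality of the Legendre polynomials gives $q_m=0$ for $|m|\le n$. By \eqref{eq:kernel}, $\sum_m|q_m|^2\lesssim n$. By \eqref{eq:trig}, with $w_0=0$,
\[
\lambda_m=\sum_{j\ge0}w_{|m|+2j}\,\varpi_j\varpi_{|m|+j}\lesssim(1+|m|)^{1-\gamma}.
\]
As $\varrho_m$ decays faster than any power of $m$, we obtain
\[
\Ex[B(T,T')^2]\lesssim\sum_{m,m'}\lambda_m\lambda_{m'}|\varrho_{m+m'}|^2|q_{m'}|^2\lesssim\sum_{|m'|>n}|m'|^{2-2\gamma}|q_{m'}|^2\lesssim n^{3-2\gamma}.
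\]
By \eqref{eq:var}, the variance of $n^{\gamma-2}\widehat B_k$ is $O(n^{-1}N^{-1})$.

\emph{Case (iii).} Let $\mu$ be the image of $2\pi\Psi_{b^2f}(s)\sin s\diff s$, on $[0,\tau]$, under a Borel map $s\mapsto(x_s,y_s)\in E\times E$ with $d(x_s,y_s)=s$. By \eqref{eq:kernel}, the bias of $\widehat S_k(f)$ is $O(n^\gamma N^{-2})$ and $|\mu|\lesssim n^2$. The result follows from \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:moment}]
We may assume that $\epsilon\le1/20$. The numbers $\Gamma_k(0)$ are the moments of the measure $\sum_\ell w_\ell\delta_{\phi_\ell}$. They determine this measure, hence its two atoms $\phi_1,\phi_2$ farthest from the origin, and hence $\theta$. By compactness of $\Theta\times\mathcal C$, there are $K_0$ and $\varepsilon_*>0$ such that $\varepsilon_{K_0}\le\varepsilon_*$ implies
\begin{equation}\label{eq:close}
e^{-\epsilon}\le\phi'_\ell/\phi_\ell\le e^\epsilon,\qquad\ell=1,2,3 .
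\end{equation}
If $\varepsilon_K>\varepsilon_*$, the lemma holds with $c=a_2/\varepsilon_*$. So assume \eqref{eq:close}. Reflecting both measures if needed, we may also assume that $G,G'>0$.

Let $i\in\{1,2\}$ maximize $\delta=|\phi'_i-\phi_i|$. Then $|\theta'-\theta|\lesssim\delta$, and $|\phi'_\ell-\phi_\ell|\lesssim\delta$ for all $\ell$. Consider the polynomial
\[
F(u)=(u-\phi'_{3-i})\prod_{j=1}^K(u-\phi_j).
\]
Since $\alpha\ge a_1>1$, the series $\sum_j\phi_j$ is bounded, and so is the sum of the absolute values of the coefficients of $F$. Moreover, $|F(\phi_\ell)|\le(K!)^{-\alpha}$ for every $\ell$. Consequently,
\begin{equation}\label{eq:annih}
\Big|\sum_\ell w'_\ell F(\phi'_\ell)\Big|\lesssim\varepsilon_K+(K!)^{-\alpha}.
\end{equation}

The term $\ell=3-i$ of this sum vanishes. Put $\rho=\frac34\phi_2$. By \eqref{eq:close}, all $\phi_\ell$ and $\phi'_\ell$ with $\ell\ge3$ lie in $[0,\rho]$, and $\rho\le\frac45\phi'_2$. The derivative of $F$ is $O(K\rho^K)$ on $[0,\rho]$. Hence
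\[
|F(\phi'_\ell)|\lesssim(K!)^{-\alpha}+\delta K\rho^K,\qquad\ell\ge3 .
\]
On the other hand,
\[
|F(\phi'_i)|\gtrsim\delta\prod_{j=3}^K(\phi_2'-\phi_j)\gtrsim\delta(\phi'_2)^K .
\]
Thus \eqref{eq:annih} gives $\delta(\phi'_2)^K\lesssim\varepsilon_K+(K!)^{-\alpha}+\delta K\rho^K$. For $K_0$ large enough, the last term is absorbed by the left side. The lemma follows because $\phi'_2\ge e^{-\epsilon}\phi_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:interp}]
For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. Let $p_1,\dots,p_L$ be real polynomials of degree less than $K$, with $\max_j\|p_j\|_1=1$, and put
\[
f(\ell)=\sum_{j=1}^LP_\ell(\cos s_j)\,p_j\big((M/\ell)^\alpha\big).
\]
The map $(p_j)\mapsto f$ is the transpose of the linear map in the statement. By duality, it is therefore enough to prove that
\begin{equation}\label{eq:dual}
\max_{2M\le\ell\le4M}|f(\ell)|\ge e^{-O(K)}.
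\end{equation}
After relabeling, we may assume that $\|p_1\|_1=1$.

For $0<s<\pi$, formula \eqref{eq:stieltjes} reads $P_\ell(\cos s)=e^{i\ell s}\mathcal A_s(\ell)+e^{-i\ell s}\overline{\mathcal A_s(\ell)}$, where
\[
\mathcal A_s(z)=\frac{e^{is}}{\pi i}\int_0^1u^z(1-u)^{-1/2}(1-ue^{2is})^{-1/2}\diff u .
\]
This function is holomorphic and bounded for $\Re z>0$. Since $\Re\{(1-ue^{2is})^{-1/2}\}\ge1/2$, it satisfies $|\mathcal A_s(\ell)|\gtrsim1/\ell$. For $s\in\{0,\pi\}$ we simply have $P_\ell(\cos s)=e^{i\ell s}$. Hence
\[
f(\ell)=\sum_{\omega\in\Omega}\omega^\ell q_\omega(\ell),
\]
where $\Omega=\{e^{\pm is_j}\}$ has at most $2L$ elements, and each $q_\omega$ is holomorphic and $O(1)$ on $\Re z\ge M$. For $\omega_1=e^{is_1}$ we have $|q_{\omega_1}(\ell)|\gtrsim\ell^{-1}|p_1((M/\ell)^\alpha)|$.

We isolate the term $\omega_1$ by a filter. Let $e(u)$ be the Lagrange polynomial equal to $1$ at $\omega_1$ and to $0$ on the rest of $\Omega$, and set
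\[
Q=\sum_{j=K}^{2K-1}\binom{2K-1}{j}e^j(1-e)^{2K-1-j}.
\]
Then $\deg Q\le4LK$ and $\|Q\|_1\le e^{O(K)}$. By the binomial theorem, $Q$ is divisible by $e(u)^K$ and $1-Q$ by $(1-e(u))^K$. So, for each $\omega\in\Omega$,
\[
Q(u)-\mathbf 1_{\{\omega=\omega_1\}}=(u-\omega)^KQ_\omega(u),\qquad\|Q_\omega\|_1\le e^{O(K)}.
\]
Let $\mathsf S$ be the shift $\mathsf Sf(\ell)=f(\ell+1)$. The operator $(\mathsf S-\omega)^K$ maps $\omega^\ell q_\omega(\ell)$ to $\omega^{\ell+K}(\mathsf S-1)^Kq_\omega(\ell)$. By Cauchy's estimate on discs of radius $M$, this is $O(K!M^{-K})=O(c_0^{-K})$ for $\ell\ge2M$. Therefore
\begin{equation}\label{eq:filter}
\big|Q(\mathsf S)f(\ell)-\omega_1^\ell q_{\omega_1}(\ell)\big|\le(c_2/c_0)^K,\qquad\ell\ge2M,
\end{equation}
where $c_2$ does not depend on $c_0$.

Consider the integers $\ell_j=2M+c_0j$, for $0\le j<K$. The points $(M/\ell_j)^\alpha=(2+j/K)^{-\alpha}$ lie in $[0,1]$ and do not depend on $c_0$. Those with indices $j$ and $j'$ are at distance at least $c|j-j'|/K$. Lagrange's formula for $p_1$ and the bound $K^K/(j!\,(K-1-j)!)\le e^{O(K)}$ show that $|p_1((M/\ell_j)^\alpha)|\ge c_3^{-K}$ for some $j$, where $c_3$ does not depend on $c_0$ either.

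Fix an integer $c_0\ge\max\{4L,2c_2c_3\}$. For large $K$ and this $j$, \eqref{eq:filter} gives $|Q(\mathsf S)f(\ell_j)|\gtrsim M^{-1}c_3^{-K}$. Since $\deg Q\le M$, the left side is at most $\|Q\|_1\max_{2M\le\ell\le4M}|f(\ell)|$. This proves \eqref{eq:dual}.
\end{proof}

\end{document}
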